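# Causal Trajectory Planning by Least Squares, with a Superpolynomial Quantum Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative planner holds a policy sampler, a dynamics sampler and an inexact critic. Its goal is to produce trajectories of the optimal entropy-regularized policy. With deterministic dynamics the problem is linear, and the critic's error can be removed in polynomial time. Stochastic dynamics make the Bellman recursion nonlinear. We show that it still reduces to one linear least-squares problem over complex functions of the samplers' noise, and that the critic is a preconditioner for this problem. Consequently, for horizon $H$, critic error $B$ and bounded temporal differences, a quantum planner samples an optimal trajectory with $\tilde O(He^B)$ one-step model calls. For fixed $B$ and accuracy, this is the cost of a constant number of rollouts. It estimates the optimal value to accuracy $\epsilon$ with $\tilde O(He^B/\epsilon)$ calls, which is nearly optimal. Every classical planner needs $H^{\Omega(\log H/\log\log H)}$ calls for either task, even at $B=1$ and constant accuracy.

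## 1 Introduction

Maximum entropy inverse reinforcement learning models an expert as the optimal policy of an entropy-regularized control problem [2]. Computing that policy is the expensive step, and inverse soft Q-learning replaces it with a learned critic [3]. Zhao et al. [1] add a diffusion policy and a diffusion dynamics model, and combine all three at execution time to sample actions that account for their future consequences.

How far such planning can go is unclear from their analysis. Their guarantee [1, Theorem B.1] concerns small guidance strength and pays for the critic's error at every step. One would like to sample the optimal policy itself, with the critic's error affecting only the running time.

Under deterministic dynamics this is possible. The exponentiated value satisfies a linear equation [5, 6], and a backtracking random walk removes bounded critic error at polynomial cost [7, 8]. Under stochastic dynamics, reweighting trajectories by their return also favors lucky transitions and gives the wrong policy [4]. Sound general methods use nested simulation, and their bounds are not polynomial in the horizon [9–11].

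We restore linearity by allowing complex weights. The exponentiated Bellman recursion takes an arithmetic mean over actions and a geometric mean over transitions. By Szegő's theorem [13], a geometric mean is the minimum of a quadratic form. These minima merge across time into one least-squares problem, which a quantum computer can solve.

This paper makes three contributions.

1. We express entropy-regularized planning with arbitrary stochastic dynamics as least squares. The minimum gives the value, and the minimizer gives the optimal trajectory law. (Sec. 3.1)
2. We show that a critic of error $B$ yields condition number $O(He^B)$. This gives a quantum planner whose number of calls is linear in the horizon and independent of the state and action spaces. (Sec. 3.2, 3.3)
3. We show that the speedup over classical planning is superpolynomial, and that the quantum cost of value estimation is nearly optimal jointly in $H$, $B$ and $\epsilon$. (Sec. 4)

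As far as we know, earlier superpolynomial quantum advantages in reinforcement learning used algorithms tailored to specially built environments. Our planner works in every MDP satisfying Assumption 2.1. Appendix A discusses earlier work.

## 2 Preliminary

### 2.1 Maximum causal entropy planning

Consider an MDP with horizon $H$, initial state $s_0$, dynamics $P$, reward $r(s,a,s')$ and reference policy $\mu$. States include the time index, and rewards are measured in units of the temperature. The policy maximizing expected return minus cumulative KL divergence from $\mu$ is $\pi^*=\mu e^{Q^*-V^*}$, where $V^*=0$ at time $H$ and

$$Q^*(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}[r(s,a,s')+V^*(s')],\qquad V^*(s)=\log\mathbb E_{a\sim\mu(\cdot|s)}e^{Q^*(s,a)}.\tag{1}$$

Uniform $\mu$ gives ordinary entropy regularization. Let $\mathbb P^*$ be the trajectory law of $\pi^*$ under $P$, and let $R_t$ be the sum of the first $t$ rewards. We study two tasks.

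- **Sampling:** output a trajectory whose law is within $\delta$ of $\mathbb P^*$ in total variation.
- **Value estimation:** output $V^*(s_0)$ to within $\epsilon$, with probability at least $2/3$.

### 2.2 Generative models and critics

A sampler, such as a discretized diffusion model, is a deterministic function of its noise. Write $a=\mathsf a(s,\xi)$ and $s'=\mathsf s(s,a,\zeta)$ for the samplers of $\mu$ and $P$. The seeds $\xi,\zeta$ are uniform on $[K]=\{0,\dots,K-1\}$, where $K$ is a power of two. The planner also has a critic $\hat V$.

One **call** evaluates the map

$$(s,\xi,\zeta)\mapsto\big(a,\ s',\ r(s,a,s'),\ \hat V(s),\ \hat V(s')\big).$$

All inputs and outputs have at most $\ell$ bits. A classical planner may choose any input. A quantum planner may also evaluate the same map reversibly in superposition, which any circuit for the map permits.

**Assumption 2.1.** The critic vanishes at time $H$. For known $B,\Lambda\ge1$, every reachable transition satisfies

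$$|\hat V(s)-V^*(s)|\le B,\qquad |r(s,a,s')+\hat V(s')-\hat V(s)|\le\Lambda.$$

The notation $\tilde O$ hides factors polynomial in $B$, $\log(1/\epsilon)$ and $\log(1/\delta)$. It hides no dependence on $H$ or $\ell$.

### 2.3 Quantum tools

A unitary *block-encodes* $A$ with normalization $\nu$ if its block on zero ancillas is $A/\nu$. We use four published results.

- **(F1) Filtering [16].** Block encodings can be added and multiplied, and their normalizations then add and multiply. With $O((\nu/\sigma)\log(1/\delta))$ uses of an encoding of $A$ and its inverse, one can block-encode $F(A^\dagger A)$ with normalization 1. Here $F$ is a polynomial with $|F(0)-1|\le\delta$ and $|F|\le\delta$ on $[\sigma^2,\nu^2]$.
- **(F2) Amplitude estimation [17].** With $O(1/\epsilon)$ uses of a circuit and its inverse, its acceptance probability can be estimated within $\epsilon$, with probability $0.99$.
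- **(F3) Counting [18].** Distinguishing $K$-bit strings of weights $m$ and $m'$ takes $\Omega(\sqrt{m(K-m)}/|m-m'|)$ quantum queries, where $m$ is the weight farther from $K/2$.
- **(F4) Composition [19–21].** Bounded-error quantum query complexity satisfies $Q(f\circ g)=\Theta(Q(f)Q(g))$ for partial Boolean functions.

## 3 Method

We first turn (1) into least squares. We then rescale its optimality equations by the critic and bound their condition number. Finally, we solve these equations on a quantum computer.

### 3.1 The Bellman recursion as least squares

View $\mathbb Z_M$ as a circle with the uniform measure. Let $\mathcal P$ be the complex span of the characters $j\mapsto e^{2\pi ikj/M}$ with $1\le k<M/2$. For positive $w$, define

$$S(w)=\min_{f\in1+\mathcal P}\mathbb E\,|f|^2w.$$

The first lemma is a finite version of Szegő's theorem.

**Lemma 3.1.** *Let $\Gamma\ge1$ and $0<\eta\le1$. There is a power of two $M\ge K$, with $\log M=O(\log K+\Gamma+\log(1/\eta))$, such that the following holds. If $\log w(j)$ depends only on $\lfloor jK/M\rfloor$ and has oscillation at most $\Gamma$, then the minimizer $f$ satisfies*

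$$|\log S(w)-\mathbb E\log w|\le\eta,\qquad \mathbb E\left|\frac{|f|^2w}{S(w)}-1\right|\le\eta.$$

See Appendix C.1 for the proof. The second inequality says that $|f|^2$ cancels the tilt by $w$. This is what removes the preference for lucky transitions.

Replace each seed pair by $y=(\xi,j)\in Y=[K]\times\mathbb Z_M$, with $\zeta=\lfloor jK/M\rfloor$. Let $\mathcal L_t=L^2(Y^t)$ under the uniform probability measure, so that $\mathcal L_0\subset\dots\subset\mathcal L_H$. Define

$$\mathcal F=L^2([K])\otimes\mathcal P,\qquad \mathcal F'=L^2(Y)\ominus(\mathbb C1\oplus\mathcal F),$$

and put $\mathcal F_t=\mathcal L_{t-1}\otimes\mathcal F$ and $\mathcal F'_t=\mathcal L_{t-1}\otimes\mathcal F'$. Thus $\mathcal L_t=\mathcal L_{t-1}\oplus\mathcal F_t\oplus\mathcal F'_t$. Set

$$Z_H=e^{R_H},\qquad Z_{t-1}(x)=\min_{f\in1+\mathcal F}\mathbb E_y\,|f(y)|^2Z_t(x,y).\tag{2}$$

Let $f_t(x,\cdot)$ be the minimizer, and let $p_t^*=f_1\cdots f_t$, with $p_0^*=1$.

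**Theorem 3.2 (Linearization).** *Let $\Gamma$ bound the oscillation of $r(s,a,s')+V^*(s')$ over the successors of each reachable $(s,a)$. Let $\eta\le1/H$, and take $M$ from Lemma 3.1 with $\Gamma+2$. Then:*

1. *$|\log Z_t-R_t-V^*(s_t)|\le(H-t)\eta$ for all $t$.*
2. *The function $p_H^*$ attains*
$$Z_0=\min\left\{\mathbb E\,|p|^2e^{R_H}\ :\ p\in1+(\mathcal F_1\oplus\dots\oplus\mathcal F_H)\right\}.\tag{3}$$
3. *Seeds drawn with density $|p_H^*|^2e^{R_H}/Z_0$ produce a trajectory within $3H^2\eta$ of $\mathbb P^*$ in total variation.*

See Appendix C.2. The objective in (3) is a single expectation over reference rollouts, and its feasible set depends only on $H$, $K$ and $M$. Halving $\eta$ costs a constant number of extra bits per seed.

### 3.2 The critic as a preconditioner

The weights in (3) can vary by a factor exponential in $H$. We therefore keep a primal variable $p_t\in\mathcal L_t$ and a dual variable $q_t\in\mathcal L_t$ at every time. The optimality equations are

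$$p_t-p_{t-1}\in\mathcal F_t,\qquad q_t-q_{t-1}\in\mathcal F'_t,\qquad q_H=Z_Hp_H.\tag{4}$$

Appendix C.2 shows that $(p_t^*,Z_tp_t^*)$ solves them.

Put $c_t=e^{R_t+\hat V(s_t)}$, $d_t=\log(c_t/c_{t-1})$ and $b=B+1$. Assumption 2.1 and Theorem 3.2 give

$$c_H=Z_H,\qquad|\log(Z_t/c_t)|\le b,\qquad|d_t|\le\Lambda.\tag{5}$$

Rescale to $\alpha_t=\sqrt{c_t}\,p_t$ and $\beta_t=q_t/\sqrt{c_t}$. Let $\Pi_t,\Pi_t'$ be the orthogonal projections onto $\mathcal F_t,\mathcal F'_t$. The residuals of (4) are

$$\begin{aligned}\Delta_t&=(I-\Pi_t)(e^{-d_t/2}\alpha_t-\alpha_{t-1}),\\ \Delta_t'&=(I-\Pi'_t)(e^{d_t/2}\beta_t-\beta_{t-1}),\\ \Delta_*&=\alpha_H-\beta_H.\end{aligned}\tag{6}$$

The MDP enters only through the temporal differences $d_t$.

Let $\omega=\sqrt{He^b}$, and let $z>0$ be a guess for $Z_0/c_0$. Collect the unknowns in the vector

$$\psi=\left(\omega\sqrt z\,\alpha_0,\ \frac{\omega}{\sqrt z}\beta_0;\ \ (\alpha_t,\beta_t)_{0<t<H};\ \ \omega\alpha_H,\ \omega\beta_H\right).\tag{7}$$

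Let $A$ map $\psi$ to the residuals (6), with the Hilbert direct-sum norm on both sides. Let $\psi^*$ correspond to $(p_t^*,Z_tp_t^*)/\sqrt{Z_0}$.

**Lemma 3.3.** *Let $Y$ be any finite set and $\mathcal F\subset L^2(Y)$ any subspace orthogonal to the constants. Suppose that (2) and (5) hold. For every $z>0$, the kernel of $A$ is spanned by $\psi^*$, and every nonzero singular value of $A$ is at least $(11He^{b+\Lambda/2})^{-1}$.*

See Appendix C.3.

### 3.3 Quantum planner

The first two coordinates of $\psi^*$ determine the value, and its last level holds the optimal trajectory law. The planner starts from one of the first two coordinates and projects onto $\ker A$. Appendix B gives the pseudocode.

**Theorem 3.4 (Main result).** *Under Assumption 2.1, a quantum planner solves*

- *sampling with $\tilde O(He^{B+\Lambda})$ calls, and*
- *value estimation with $\tilde O(He^{B+\Lambda}/\epsilon)$ calls.*

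*The number of other gates per call is $H\cdot\mathrm{poly}(\ell,B,\Lambda,\log(H/(\epsilon\delta)))$.*

See Appendix C.4. The critic's error affects the cost and leaves no floor on the accuracy. To act in closed loop, run the sampler from the current state with accuracy $\delta/H$ and execute its first action. The executed trajectory is then within $\delta$ of $\mathbb P^*$.

When the total return is bounded, neither the critic nor the factor $H$ is needed.

**Corollary 3.5.** *Suppose that $|R_H|\le B$ on every trajectory. Counting each evaluation of $R_H$ on a full seed sequence as one query, sampling takes $\tilde O(e^{2B})$ quantum queries and value estimation takes $\tilde O(e^{2B}/\epsilon)$, for every horizon.*

See Appendix C.5.

## 4 Lower bounds

Two questions remain. (1) Can a classical planner with the same seeds and critic achieve polynomial cost? (2) Can a quantum planner do much better?

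### 4.1 Classical planners

**Theorem 4.1.** *The following hold for randomized classical planners, even when there are two actions and both samplers are fully known.*

1. *Under Assumption 2.1 with $B=\Lambda=1$, sampling with $\delta=1/20$ and value estimation with $\epsilon=1/20$ each require $H^{\Omega(\log H/\log\log H)}$ calls.*
2. *For every $k$ there is a constant $\epsilon_k>0$ such that, when $|R_H|\le1$, value estimation to accuracy $\epsilon_k$ requires $\Omega_k(H^{k/6})$ evaluations of $R_H$.*

See Appendix C.6. For the same two problems, the quantum costs are $O(H)$ and $O_k(1)$.

### 4.2 Quantum planners

**Theorem 4.2.** *Let $\Lambda=1$, $3\le B\le H/2$ and $\epsilon\le1/20$. Under Assumption 2.1, value estimation requires $\Omega(He^B/(B\epsilon))$ quantum calls.*

See Appendix C.7. In this range, the quantum complexity of value estimation is therefore $\tilde\Theta(He^B/\epsilon)$.

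## 5 Conclusion

Entropy-regularized planning under stochastic dynamics is a linear problem in complex functions of the sampling noise. An inexact critic makes that problem well conditioned. For fixed error bounds and accuracy, a quantum planner then samples the optimal causal policy with as many calls as a constant number of rollouts, whereas a classical planner needs superpolynomially many.

The results have limitations. The planner needs a fault-tolerant quantum computer and a critic with uniformly bounded error. It solves the supplied model and does not correct that model's error. The separation concerns model calls, and we prove no lower bound for classical algorithms that inspect the reward network's weights.

## References

[1] H. Zhao, J. Yin, K. Yan, Q. Wei, J. Zhang. Offline inverse reinforcement learning with unified diffusion planning. NeurIPS, 2026.

[2] B. Ziebart, J. A. Bagnell, A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

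[3] D. Garg et al. IQ-Learn: Inverse soft-Q learning for imitation. NeurIPS, 2021.

[4] S. Levine. Reinforcement learning and control as probabilistic inference. arXiv:1805.00909.

[5] E. Todorov. Linearly-solvable Markov decision problems. NeurIPS, 2006.

[6] H. Kappen. Linear theory for control of nonlinear stochastic systems. *Phys. Rev. Lett.*, 2005.

[7] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.*, 1989.

[8] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.

[9] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*, 2002.

[10] J.-B. Grill et al. Planning in entropy-regularized Markov decision processes and games. NeurIPS, 2019.

[11] M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

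[12] T. Dam. Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484.

[13] G. Szegő. Beiträge zur Theorie der Toeplitzschen Formen. *Math. Z.*, 1920.

[14] H. Helson, D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.*, 1958.

[15] D. J. H. Garling. On martingales with values in a complex Banach space. *Math. Proc. Cambridge Philos. Soc.*, 1988.

[16] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC, 2019.

[17] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 2002.

[18] A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC, 1999.

[19] P. Høyer, T. Lee, R. Špalek. Negative weights make adversaries stronger. STOC, 2007.

[20] B. Reichardt. Reflections for quantum query algorithms. SODA, 2011.

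[21] S. Kimmel. Quantum adversary (upper) bound. *Chicago J. Theoret. Comput. Sci.*, 2013.

[22] Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.

[23] K. Jeon, M. Tao. Imperfect verifiers, exact targets: Inference-time scaling for continuous generation. arXiv:2610.15281.

[24] D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Oper. Res.*, 2010.

[25] D. Wang et al. Quantum algorithms for reinforcement learning with a generative model. ICML, 2021.

[26] J. Blanchet, Y. Hamoudi, M. Szegedy, G. Wang. Quantum speedup of non-linear Monte Carlo problems. 2025.

[27] V. Dunjko, Y.-K. Liu, X. Wu, J. Taylor. Exponential improvements for quantum-accessible reinforcement learning. arXiv:1710.11160.

[28] E. Bernstein, U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 1997.

[29] E. Farhi, J. Goldstone, S. Gutmann. A quantum algorithm for the Hamiltonian NAND tree. *Theory Comput.*, 2008.

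[30] A. Belovs. Quantum walks and electric networks. arXiv:1302.3143.

[31] A. Montanaro. Quantum-walk speedup of backtracking algorithms. *Theory Comput.*, 2018.

[32] A. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086.

[33] D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP, 2019.

## A Related work

**Planning with inexact values.** Sinclair and Jerrum [7] turn rough counts into accurate samples. Rohatgi et al. [8], Zhu and Lu [22], and Jeon and Tao [23] develop such corrections for guided generation. Their target is a reweighted path law, which corresponds to $\mathcal F=\{0\}$ in (2). For stochastic regularized MDPs, the planners of [10–12] obtain bounds polynomial in $1/\epsilon$ with the discount treated as fixed.

**Linear control and prediction theory.** The linear equations of Todorov [5] and Kappen [6] require the controller to be able to reshape the noise itself. Theorem 3.2 has no such requirement. Its analytic ingredient is classical: Szegő's formula [13], its multivariate forms [14], and martingales with analytic increments [15]. The quantity $-\log|p_H^*|^2$ plays the role of the penalty for foresight in information relaxation [24]. We know of no earlier use of Szegő's formula to linearize (1).

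**Quantum algorithms.** Speedups for tabular MDPs [25] and nested expectations [26] are polynomial. Dunjko et al. [27] obtain larger separations by encoding known oracle problems in an environment. Our system (4) is related to quantum algorithms for game trees, electric networks and backtracking [29–31], with $\mathcal F$ supplying a rule for chance nodes. Guessing a weight before projecting onto a kernel follows an idea used by Dalzell [32]. The classical lower bound has a recursive shape similar to recursive Fourier sampling [28], and its simulator adapts the composition technique of [33].

## B Algorithmic pseudocode

Let $\mathbf e_1,\mathbf e_2$ be the unit vectors of the first two coordinates of (7). Define the overlaps $o_i(z)=|\langle\mathbf e_i,\psi^*\rangle|^2/\|\psi^*\|^2$. Projecting $\mathbf e_i$ onto $\ker A$ succeeds with probability $o_i(z)$.

**Algorithm 1: Least-squares planner**

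1. For each integer $i$ with $|i|\le b$, set $z=e^i$. Estimate $o_1(z)$ and $o_2(z)$ within $1/50$ by repeated projection.
2. Keep a guess $z$ for which both estimates are at least $3/100$.
3. **For the value:** refine both estimates by amplitude estimation. Return $\log c_0+\log z-\frac12\log(o_1/o_2)$.
4. **For a trajectory:** project $\mathbf e_1$ and measure. Repeat until the projection succeeds and the outcome lies at level $H$. Return the rollout of the measured seeds.

## C Theoretic proofs

### C.1 Proof of Lemma 3.1

By homogeneity, assume that $v=\log w$ has mean zero. Then $|v|\le\Gamma$. Put $\eta'=\eta^2/36$.

**A nearly optimal function.** For $n<M/2$, let $v_n$ be the convolution of $v$ with the Fejér kernel

$$F_n(j)=\sum_{|k|<n}(1-|k|/n)e^{2\pi ikj/M}.$$

This kernel is nonnegative, has mean one, and satisfies $F_n(j)\le M^2/(4nj^2)$ for $0<|j|\le M/2$. In particular, $|v_n|\le\Gamma$. A shift by $j$ changes $v$ on at most a fraction $K|j|/M$ of the circle. Splitting at $|j|/M=n^{-1/3}$ gives

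$$\mathbb E|v-v_n|\le2\Gamma(K+\tfrac14)n^{-1/3}.$$

Write $v_n=h+\bar h$, where $h$ has frequencies in $\{1,\dots,n-1\}$ and $|h|\le n\Gamma$. For $J=\lceil2en\Gamma\rceil$, put $g=\sum_{i=0}^J(-h)^i/i!$. Then $|g-e^{-h}|\le2^{-J}$, and $g\in1+\mathcal P$ whenever $M>2nJ$. Since $|e^{-h}|^2w=e^{v-v_n}$,

$$\mathbb E\big||g|^2w-1\big|\le e^{2\Gamma}\left(4\Gamma Kn^{-1/3}+3\cdot2^{-J}\right)\le\eta'$$

for some $n$ polynomial in $K$, $e^\Gamma$ and $1/\eta$. Take $M$ to be the least power of two exceeding $\max(K,2nJ)$. Hence $S(w)\le1+\eta'$. The same argument gives $S(1/w)\le1+\eta'$.

**The reverse inequality.** For $f,\tilde f\in1+\mathcal P$, we have $\mathbb E[f\tilde f]=1$, because their frequencies sum to less than $M$. Cauchy–Schwarz gives $S(w)S(1/w)\ge1$. Thus $S(w)\ge1/(1+\eta')$, which proves the first claim.

**The minimizer.** The minimizer $f$ is orthogonal to $\mathcal P$ in $L^2(w)$. Therefore

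$$\mathbb E|g-f|^2w=\mathbb E|g|^2w-S(w)\le2\eta'.$$

Cauchy–Schwarz now gives $\mathbb E\big||f|^2w-|g|^2w\big|\le4\sqrt{\eta'}$. Also $|S(w)-1|\le\eta'$. The second quantity in the lemma is thus at most $4\sqrt{\eta'}+2\eta'\le\eta$. ∎

### C.2 Proof of Theorem 3.2

**Part 1.** The minimization in (2) separates over $\xi$:

$$Z_{t-1}(x)=\mathbb E_\xi S(w_\xi),\qquad w_\xi(j)=Z_t(x,\xi,j).$$

By backward induction, $Z_t$ depends on each $j$ only through the corresponding $\zeta$. Suppose part 1 holds at time $t$, as it does at $t=H$. Then $\log w_\xi$ has oscillation at most $\Gamma+2$. Lemma 3.1 gives

$$\big|\log S(w_\xi)-R_{t-1}-Q^*(s_{t-1},\mathsf a(s_{t-1},\xi))\big|\le(H-t+1)\eta.\tag{8}$$

Exponentiating and averaging over $\xi$ proves part 1 at time $t-1$.

**Part 2.** Optimality in (2) says that $Z_tf_t$ is orthogonal to $\mathcal F$ in the last variable. Since $f_t-1\in\mathcal F_t$, it follows that $\mathbb E_yZ_tf_t=\mathbb E_yZ_t|f_t|^2=Z_{t-1}$. Hence

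$$f_t-1\in\mathcal F_t,\qquad Z_tf_t-Z_{t-1}\in\mathcal F_t'.\tag{9}$$

This uses only that $\mathcal F$ is orthogonal to the constants. Multiplying (9) by $p_{t-1}^*$ shows that $(p_t^*,Z_tp_t^*)$ solves (4).

Summing over $t$ gives $p_H^*\in1+\bigoplus_t\mathcal F_t$ and $Z_Hp_H^*\in Z_0+\bigoplus_t\mathcal F'_t$. So $Z_Hp_H^*$ is orthogonal to $\bigoplus_t\mathcal F_t$, which is the normal equation of (3). The minimum equals $\langle p_H^*,Z_Hp_H^*\rangle=Z_0$.

**Part 3.** The density is the product over $t$ of the conditional densities

$$\frac{|f_t|^2Z_t}{Z_{t-1}}=\frac{S(w_\xi)}{\mathbb E_\xi S(w_\xi)}\cdot\frac{|f_t(x,\xi,j)|^2w_\xi(j)}{S(w_\xi)}.$$

By (8), the first factor is within a factor $e^{2H\eta}$ of $e^{Q^*-V^*}$. So the action law is within $2H\eta$ of $\pi^*$ in total variation. By Lemma 3.1, the second factor is within $\eta$ of the uniform density in $L^1$. Coupling the steps one at a time gives total distance at most $3H^2\eta$. ∎

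### C.3 Proof of Lemma 3.3

We have $A\psi^*=0$ by (9). It suffices to show, for every $\psi$, that

$$\operatorname{dist}(\psi,\mathbb C\psi^*)\le11He^{b+\Lambda/2}\|A\psi\|.\tag{10}$$

**An orthogonal decomposition.** Let $J_t:\mathcal L_{t-1}\to\mathcal L_t$ be multiplication by $f_t\sqrt{Z_t/Z_{t-1}}$. By (2), it is an isometry. The three subspaces

$$J_t\mathcal L_{t-1},\qquad \mathcal U_t=Z_t^{1/2}\mathcal F_t,\qquad \mathcal W_t=Z_t^{-1/2}\mathcal F'_t$$

are pairwise orthogonal. Indeed, in the last variable we have $\mathcal F\perp\mathcal F'$, and (9) gives $Z_tf_t\perp\mathcal F$ and $f_t\perp\mathcal F'$.

**The residual equations.** Given $\psi$, put $u_t=Z_t^{1/2}p_t$ and $v_t=Z_t^{-1/2}q_t$. Functions of the first $t-1$ variables commute with $\Pi_t$ and $\Pi'_t$. So (6) implies

$$p_t-p_{t-1}\in\mathcal F_t+c_{t-1}^{-1/2}\Delta_t,\qquad q_t-q_{t-1}\in\mathcal F'_t+c_{t-1}^{1/2}\Delta_t'.$$

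By (9), we may replace $p_{t-1}$ here by $f_tp_{t-1}$, and $q_{t-1}$ by $Z_tf_tq_{t-1}/Z_{t-1}$. Therefore

$$u_t=J_tu_{t-1}+U_t+g_t,\qquad v_t=J_tv_{t-1}+W_t+g'_t,\qquad u_H-v_H=\Delta_*,\tag{11}$$

where $U_t\in\mathcal U_t$, $W_t\in\mathcal W_t$, $g_t=\sqrt{Z_t/c_{t-1}}\,\Delta_t$ and $g'_t=\sqrt{c_{t-1}/Z_t}\,\Delta'_t$. By (5) and Cauchy–Schwarz,

$$D:=\|\Delta_*\|+\sum_t(\|g_t\|+\|g'_t\|)\le\sqrt{3He^{b+\Lambda}}\,\|A\psi\|.\tag{12}$$

**Telescoping.** Map level $t$ into $\mathcal L_H$ by the isometry $J_H\cdots J_{t+1}$, and denote images by a tilde. The images of $\mathcal L_0$ and of all the $\mathcal U_t,\mathcal W_t$ are mutually orthogonal. Summing (11) gives

$$(\tilde u_0-\tilde v_0)+\sum_t\tilde U_t-\sum_t\tilde W_t=\Delta_*-\sum_t\tilde g_t+\sum_t\tilde g'_t.$$

Hence

$$|u_0-v_0|^2+\sum_t\|U_t\|^2+\sum_t\|W_t\|^2\le D^2.$$

For $\psi^*$, both $u_t$ and $v_t$ equal the unit vector $u_t^*=J_t\cdots J_11$. Take either $\lambda\in\{u_0,v_0\}$. Summing (11) only up to time $t$, and using orthogonality again, yields

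$$\|u_t-\lambda u_t^*\|\le3D,\qquad\|v_t-\lambda u_t^*\|\le3D.$$

**Returning to $\psi$.** Let $\rho=zc_0/Z_0$. The first two coordinates of $\psi$ are $\omega\sqrt\rho\,u_0$ and $\omega v_0/\sqrt\rho$. Choose $\lambda=u_0$ if $\rho\ge1$, and $\lambda=v_0$ otherwise. The contributions to $\|\psi-\lambda\psi^*\|^2$ are then at most:

- $\omega^2D^2$ from level 0;
- $18He^bD^2=18\omega^2D^2$ from the interior levels, by (5);
- $18\omega^2D^2$ from level $H$, since $c_H=Z_H$.

Their sum is $37\omega^2D^2$. Together with (12), this proves (10), since $\sqrt{111}<11$. ∎

### C.4 Proof of Theorem 3.4

Apply Theorem 3.2 with $\Gamma=2(B+\Lambda)$ and $\eta=\min(\epsilon,\delta)/(6H^2)$. This uses at most half of either error allowance. Each lifted seed has $O(\ell+B+\Lambda+\log(1/\eta))$ bits.

**Encoding.** Represent $x=(y_1,\dots,y_t)$ by the basis state

$$|t;\ y_1,\dots,y_t;\ s_0,\dots,s_{t-1}\rangle,$$

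with unused registers blank and a flag identifying the component of (6) or (7). A function $F\in\mathcal L_t$ has amplitudes $F(x)|Y|^{-t/2}$. The stored states do not depend on $y_t$. Controlled on $t$, the following operations are available.

1. *The inclusion $\mathcal L_{t-1}\to\mathcal L_t$.* Compute and store $s_{t-1}$, append a uniform superposition over $y_t$, and increase the counter. This takes $O(1)$ calls.
2. *The projections $\Pi_t,\Pi'_t$ and their complements.* Apply the Fourier transform to $y_t$, test the frequency, and undo the transform. This takes no calls.
3. *Multiplication by $e^{\pm d_t/2}$.* Compute $d_t$ from $(s_{t-1},y_t)$, clip it to $[-\Lambda,\Lambda]$, rotate an ancilla, and uncompute. This takes $O(1)$ calls and has normalization $e^{\Lambda/2}$.
4. *Recovery of $(\alpha_t,\beta_t)$ from (7).* For $|\log z|\le b$, this is a known diagonal contraction.

The operator $A$ is a sum of a constant number of products of these operations, each using operation 3 at most once. By (F1), it has a block encoding with normalization $O(e^{\Lambda/2})$ that uses $O(1)$ calls. Selecting the registers at time $t$, applying Fourier transforms and computing rotations to sufficient precision fit within the stated gate bound.

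These operations and their adjoints preserve the span of strings whose stored states are correct. The polynomial in (F1) therefore acts within that span, and the stored history never needs to be verified. By Lemma 3.3, projecting onto $\psi^*$ with operator error $\delta'$ costs

$$O\big(He^{B+\Lambda}\log(1/\delta')\big)\quad\text{calls}.\tag{13}$$

**Choosing $z$.** With $\rho=zc_0/Z_0$, the squared masses in $\psi^*$ are:

- $\omega^2\rho$ and $\omega^2/\rho$ on the first two coordinates;
- at most $2\omega^2$ on the interior levels;
- exactly $2\omega^2$ at level $H$.

Thus $o_1/o_2=\rho^2$ and $\|\psi^*\|^2\le\omega^2(\rho+\rho^{-1}+4)$.

By (5), some guess in Algorithm 1 has $|\log\rho|\le1$. Both of its overlaps exceed $1/20$, so it passes the test. Any guess that passes has both overlaps at least $1/100$. It therefore has $\rho\in[1/10,10]$, and level $H$ carries at least $1/8$ of the squared norm. The search fails with probability $O(\delta')$ using $O(b\log(b/\delta'))$ projections of constant precision.

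**Value.** We have $\log Z_0=\log c_0+\log z-\frac12\log(o_1/o_2)$. Both overlaps are bounded below, so it suffices to estimate them within a small constant multiple of $\epsilon$. By (F2), this takes $O(1/\epsilon)$ projections of precision $O(\epsilon)$.

**Sampling.** An attempt in step 4 succeeds with probability at least $1/800$. On success, the seeds have density $|u_H^*|^2=|p_H^*|^2e^{R_H}/Z_0$. Using an approximate projection changes this conditional law by $O(\delta')$. Stop after $O(\log(1/\delta'))$ attempts, with $\delta'$ a small constant multiple of $\delta$. The final rollout takes $H$ calls. Theorem 3.2(3) and (13) finish the proof. ∎

### C.5 Proof of Corollary 3.5

Backward induction gives $|R_t+V^*(s_t)|\le B$, so Theorem 3.2 applies with $\Gamma=2B$.

Treat the whole seed sequence as one step, with alphabet $Y^H$ and subspace $\bigoplus_t\mathcal F_t$. By (3), this one-step problem has minimum $Z_0$ and minimizer $p_H^*$. The weights $c_0=1$ and $c_1=e^{R_H}$ satisfy (5) with horizon 1, $b=B+1$ and $\Lambda=B$.

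To project onto $\bigoplus_t\mathcal F_t$, apply the Fourier transform to every register. Test whether the last register with a nonzero frequency has $j$-frequency in $\{1,\dots,M/2-1\}$. This uses no queries, and the complementary projection is implemented in the same way. Lemma 3.3 and the argument of Appendix C.4 now give the result. ∎

### C.6 Proof of Theorem 4.1

At each step the agent chooses $a\in\{\pm1\}$, with $\mu$ uniform, and nature draws a uniform $w\in\{\pm1\}$. The critic is zero. Only rewards are hidden.

**Parameters.** Let $n$ be a large power of four. For signs $\chi_1,\dots,\chi_n$, define

$$x=\tfrac12\operatorname{clip}_{[-1,1]}\Big(n^{-1/2}\sum_i\chi_i\Big).$$

For uniform signs, put $v(g)=\log\mathbb E e^{gx}$. The variable $x$ is symmetric, and Paley–Zygmund bounds $\mathbb Ex^2$ below by an absolute constant. Together with Hoeffding's lemma, this gives

$$cg^2\le v(g)\le g^2/8\qquad(0<g\le1)$$

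for an absolute $c>0$. By continuity, for each large integer $m$ there is a $g$ with $mv(g)=2g$. It satisfies $16/m\le g\le2/(cm)$. Write $v=v(g)$.

**Blocks.** A block has one entry, one exit and a hidden type $\tau\in\{\pm1\}$. Its value is $V^*$ at the entry minus $V^*$ at the exit. A level-0 block is one step with reward $\tau g$. A level-$j$ block is a series of $m$ independently drawn gadgets of type $\tau$. A gadget has three stages.

1. *Walk, $n$ steps.* The first step has reward $-v/2$. Each prefix $h$ of action–nature pairs has an independent uniform hidden sign $\sigma(h)$. The next pair $(a,w)$ produces the sign $\chi=a\sigma(h)$ if $\tau=+1$, and $\chi=w\sigma(h)$ if $\tau=-1$. The $n$ signs determine $x$.
2. *Lottery, $n$ steps.* Actions are ignored, and nature's bits select one of $2^n$ children. Independently for each completed walk, a uniformly random set of exactly $2^n(1+x)/2$ children has type $+1$. The others have type $-1$. The count is an integer because $n$ is a power of four.
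3. *Child.* The selected child is an independently drawn level-$(j-1)$ block of its type. Its exit is the gadget's exit.

States record the gadget indices and the paths taken in all currently open gadgets. The transition graph is thus independent of all hidden variables. A call reveals at most one level-0 type.

**Values.** Suppose the children have values $\pm g$. The lottery then has value $gx$. If $\tau=-1$, nature controls the signs and (1) gives the walk value $\mathbb E[gx]-v/2=-v/2$. If $\tau=+1$, the agent controls them and the value is $\log\mathbb Ee^{gx}-v/2=v/2$. By induction, every block has value $\tau mv/2=\tau g$.

Inside a level-$j$ block, values relative to the exit have magnitude at most $(j+1)g$. Indeed, later gadgets contribute at most $g$, and the current gadget contributes at most $jg$ by induction.

At the top level $k$, use $m\lfloor1/(4g)\rfloor\le m^2$ gadgets. The top block has value $\tau g'$ with $g'\in[1/5,1/4]$, and length at most $5nm^{k+1}$. Choose

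$$m=\lceil\log H\rceil,\qquad k=\left\lfloor\frac{\log H}{3\log m}\right\rfloor,\qquad \sqrt H/4<n\le\sqrt H.$$

For large $H$ the length is below $H$, and we pad with zero-reward steps. Also $|V^*|\le1/4+kg\le1$ and $|r|\le1$. Assumption 2.1 therefore holds for every realization.

**Few children reveal little.** Fix $q\le n^{1/6}$ children of a block, in any of its gadgets, and fix a pattern of their types. We claim that the probabilities of this pattern under $\tau=\pm1$ are within a factor

$$\exp(4q^2/\sqrt n).\tag{14}$$

The walks leading to these children branch at no more than $q-1$ prefixes. At every other visited prefix $h$, they have a unique continuation $(a,w)$. Couple the two types by setting $\sigma_-(h)=aw\,\sigma_+(h)$ at those prefixes, and $\sigma_-=\sigma_+$ elsewhere. The signs $\chi$ then differ only at branching prefixes. So each relevant $x$ changes by at most $q/\sqrt n$.

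Given the hidden signs, the pattern's probability is a product of $q$ fractions from sampling without replacement. The denominators do not depend on $x$. Each numerator has the form $2^n(1\pm x)/2-i$ with $0\le i<q$, and is at least $2^n/8$. Under the coupling it changes by a factor at most $1+4q/\sqrt n$. Multiplying and averaging proves (14).

**Hiding.** Call two laws $\nu_\pm$ on sign arrays *$\eta$-hiding* if there is a randomized simulator, which can learn $\tau$ only by explicitly reading it, with the following properties. For each $\tau$ and each adaptive querier:

- its answers have the law obtained by querying an array drawn from $\nu_\tau$;
- it reads $\tau$ with probability at most $\eta\,\mathbb E[\text{number of queries}]$.

The array of child types of a block is $\eta_0$-hiding, where $\eta_0=9n^{-1/6}$. To see this, let $\pi_\pm$ be the conditional probabilities that the next answer is $+1$, given the earlier answers. Draw a uniform $U\in[0,1]$ and answer $+1$ exactly when $U\le\pi_\tau$. The simulator needs $\tau$ only if $U$ lies between $\pi_-$ and $\pi_+$. During the first $n^{1/6}$ queries, (14) bounds this probability by $8n^{-1/6}$ per query. By Markov's inequality, further queries occur with probability at most $n^{-1/6}\mathbb E[\text{number of queries}]$.

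**Composition.** We show that the array of level-0 types in a level-$j$ block is $\eta_0^j$-hiding. This is clear for $j=0$.

For the induction step, run an independent simulator for each child. Whenever one of them needs its type, obtain that type from the simulator just constructed. By the first property, the interaction has the same law as if all child types had been drawn in advance. Given those types, each child simulator faces an adaptive querier, namely the rest of the system. Replacing the child simulators by real arrays one at a time shows that the joint law of the answers is correct.

Summing the second property over children, the expected number of child types requested is at most $\eta_0^{j-1}\mathbb E[\text{number of queries}]$. The outer simulator contributes a further factor $\eta_0$.

**Part 1.** Runs with $\tau=+1$ and $\tau=-1$ can be coupled until $\tau$ is read. After $N$ calls, their output laws are therefore within $N\eta_0^k$ in total variation. An estimate of $\tau g'$ within $1/20$ identifies $\tau$, so

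$$N=\Omega(\eta_0^{-k})=H^{\Omega(\log H/\log\log H)}.$$

For sampling, let the first action $a$ lead to an independent top block of type $a\tau$. The resulting array is still $\eta_0^k$-hiding. The optimal policy chooses $a=\tau$ with probability $1/(1+e^{-2g'})>0.59$. A valid sampler does so with probability above $0.54$, which forces $N\eta_0^k\ge0.08$.

**Part 2.** Use one gadget per level. Set $g_0=1/2$ and $g_j=v(g_{j-1})/2$, and give the level-$j$ gadget entry reward $-g_j$. A level-$j$ block then has value $\tau g_j$, and $|R_H|\le\sum_jg_j\le1$. Each trajectory meets exactly one level-0 block, so a return query reveals one type.

For fixed $k$, the number $g_k$ is bounded below independently of $n$. Take $\epsilon_k$ to be half that lower bound, and take $n=\Theta(H/k)$. The hiding bound gives $N=\Omega_k(H^{k/6})$. ∎

### C.7 Proof of Theorem 4.2

Let $K$ be a sufficiently large power of two. Choose $\theta$ so that $K\theta$ is an even integer and $L=(H-1)\theta\in[B-1,B]$. Then $L\ge2$ and $\theta\le0.6$. The hidden input is a matrix $y\in\{\pm1\}^{K\times K}$, each of whose rows has mean $\theta$ or $-\theta$.

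The first action selects a row $i$, with $\mu$ uniform. In each later step, nature selects a uniform column $\zeta$, the next state records $(i,\zeta)$, and the reward is $y_{i\zeta}$. The zero critic satisfies Assumption 2.1. A model call can be simulated with $O(1)$ queries to $y$.

If $m$ rows have positive mean, then

$$V^*(s_0)=-L+\log\left(1+\frac mK(e^{2L}-1)\right).$$

Compare $m=\lfloor Ke^{-2L}\rfloor$ with $m'=m+\lceil20\epsilon m\rceil$. For large $K$, we have $(m/K)(e^{2L}-1)\ge1/2$ and $m'-m\le21\epsilon m$. The two values differ by at least $\log(1+20\epsilon/3)>2\epsilon$. So a value estimator distinguishes the two cases.

By (F3), deciding the sign of one row takes $\Omega(1/\theta)=\Omega(H/B)$ queries. Also by (F3), distinguishing $m$ from $m'$ positive rows takes $\Omega(e^B/\epsilon)$ queries to the row signs. By (F4), the composed problem takes $\Omega(He^B/(B\epsilon))$ queries. ∎
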